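# A classification of the representable subspace intersections of symmetric cones in generic position

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subspace reduction regularizes a conic problem by intersecting its cone with a linear subspace. The result can be passed to a standard solver if the intersection is a linear image of a symmetric cone. We determine when this happens for every product of irreducible symmetric cones and every subspace, after a generic change of coordinates in each factor. The intersection is such an image if and only if its dual is a hyperbolicity cone. This in turn holds if and only if, after three presolve steps, every extreme ray obeys the rank condition known from linear optimization, with factors in the role of variables. The representation is then given by operator determinants, and it has the least possible rank when the factors are real semidefinite cones.

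*Keywords:* Facial reduction; subspace intersection; symmetric cones; hyperbolicity cones; doubly spectrahedral cones.

## 1. Introduction

Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_k$ be a product of irreducible symmetric cones in $E=E_1\times\dots\times E_k$, such as half-lines, second-order cones and semidefinite cones. Consider the primal-dual pair

$$\theta_P=\inf\{\langle c,x\rangle : Ax=b,\ x\in\mathcal K\},\tag{P}$$

$$\theta_D=\sup\{b^Ty : c-A^Ty\in\mathcal K\}.\tag{D}$$

Friberg [7] observed that (P) is regularized by replacing $\mathcal K$ with $\mathcal C=\mathcal K\cap V$, where $V=\operatorname{span}\{x:Ax=b\}$. Finding $V$ takes only linear algebra. To remain a problem over symmetric cones, however, one needs $\mathcal C=H\hat{\mathcal K}$ for a symmetric cone $\hat{\mathcal K}$ and a linear map $H$. He constructed $H$ for a single second-order cone, and left Cartesian products and other cones open. Such a representation exists exactly when $\mathcal C^*$ is spectrahedral. His question is therefore also the conic form of the problem of Saunderson, Parrilo and Willsky [19] of characterizing the doubly spectrahedral sets.

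We answer the question in generic position, for all symmetric cones and in every codimension. The subspace $V=\ker M$ is arbitrary, and is replaced by $gV$ for a generic $g\in GL(E_1)\times\dots\times GL(E_k)$. This preserves the block sparsity of $M$ and the rank of every group $M_J$ of block columns. Theorem 1 shows that, after a presolve, a representation exists if and only if

$$\operatorname{rank}M_J=|J|-1$$

whenever $J$ is the set of nonzero blocks of an extreme ray. The condition is sufficient without genericity. When it fails in generic position, $\mathcal C^*$ is not even a hyperbolicity cone. Theorem 2 bounds the size of any representation from below, and the bound is attained for real semidefinite factors.

The doubly spectrahedral sets listed in [19] are polyhedra, homogeneous cones and certain orbitopes. Nash, Pir, Sottile and Ying [13] decided when the convex hull of two circles in $\mathbb R^3$ is a spectrahedron. Sinn and Sturmfels [20] described the algebraic boundary of generic spectrahedral shadows. Hyperbolicity cones are not spectrahedral in general [15], although those of strictly hyperbolic polynomials are [11]. Neither result is used here. Formulations that allow additional constraints, such as lifts [3] and exact duals [9, 16], address a different question.

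Our positive result rests on a theorem of Atkinson [2] from multiparameter spectral theory, and extends the tensor sums used in [14]. The negative result compares third-order terms of the boundary before and after a perturbation of one factor.

## 2. Preliminaries

For $J\subseteq\{1,\dots,k\}$, let $E_J$ consist of the vectors whose blocks outside $J$ vanish. Put $\mathcal K_J=\mathcal K\cap E_J$, $V_J=V\cap E_J$ and $\mathcal C_J=\mathcal C\cap E_J$. The *support* of $x$ is $\{i:x_i\ne0\}$. The projection onto $E_i$ is $\pi_i$. An extreme ray is identified with any of its generators.

**Symmetric cones.** We refer to [6]. Each $E_i$ is a simple Euclidean Jordan algebra of rank $n_i$ with the trace inner product. The factor $\mathcal K_i$ is a half-line if $n_i=1$, a second-order cone of dimension at least three if $n_i=2$, and is called *curved* if $n_i\ge2$. Its primitive idempotents form a point, a sphere or a projective space. This manifold is connected, and its mod 2 Betti numbers sum to $n_i$.

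An element $z\in\mathcal K_i$ of rank $r$ can be made idempotent by an automorphism of $\mathcal K_i$. It then has a Peirce decomposition $E_i=E_i^1\oplus E_i^{1/2}\oplus E_i^0$, which for matrices is the usual partition into blocks. The face generated by $z$ is $\operatorname{face}(z)=\mathcal K_i\cap E_i^1$, and $\mathcal K_i\cap z^\perp=\mathcal K_i\cap E_i^0$. All faces are exposed, and nonzero faces are again irreducible symmetric cones.

Near $z$, the elements of rank $r$ are the zeros of the Schur complement $\Phi_i(w)=w^0-P(w^{1/2})(w^1)^{-1}$, where $P$ is the quadratic representation. This map is homogeneous of degree one, and

$$\Phi_i(z+\delta)=\delta^0-P(\delta^{1/2})z+O(\|\delta\|^3),\qquad \operatorname{tr}P(\delta^{1/2})z=\tfrac12\|\delta^{1/2}\|^2.\tag{1}$$

In the complexification of $E_i$, the elements of rank at most $r$ form an irreducible cone of codimension $\dim E_i^0$, smooth at its points of rank $r$. By Bertini's theorem [10], a generic real subspace of dimension at least $\dim E_i^0+2$ meets this cone in an irreducible set, and transversally at the points of rank $r\ge 1$.

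**Hyperbolicity cones.** A real homogeneous polynomial $q$ is *hyperbolic* with respect to $f$ if $q(f)\neq0$ and $t\mapsto q(y-tf)$ has only real roots for every real $y$. Its *hyperbolicity cone* $\mathcal D$ consists of the $y$ for which these roots are nonnegative. We use three facts.

- **(H1)** The polynomial $q$ vanishes on $\partial\mathcal D$, and $q(y+\mathrm if)\neq0$ for all real $y$ and all $f\in\operatorname{int}\mathcal D$ [8].
- **(H2)** For $y\in\mathcal D$, the tangent cone $T_y\mathcal D=\operatorname{cl}(\mathcal D+\mathbb Ry)$ is a hyperbolicity cone [18].
- **(H3)** Every face $\mathcal N$ of $\mathcal D$ is exposed [17]. Moreover, $\operatorname{dist}(\cdot,\mathcal N)\le\kappa\operatorname{dist}(\cdot,\mathcal D)$ on $\operatorname{span}\mathcal N$ for some $\kappa$ [12]. Hence $T_y\mathcal D\cap\operatorname{span}\mathcal N=T_y\mathcal N$ for $y\in\mathcal N$.

Call a pointed closed convex cone *co-hyperbolic* if its dual is a hyperbolicity cone. This does not depend on the ambient space. Since $(\mathcal C\cap y^\perp)^*=T_y\mathcal C^*$ for $y\in\mathcal C^*$, exposed faces of co-hyperbolic cones are co-hyperbolic by (H2).

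## 3. Elementary intersections

**Definition 1.** *The intersection $\mathcal C=\mathcal K\cap V$ is* representable *if $\mathcal C=H\hat{\mathcal K}$ for a symmetric cone $\hat{\mathcal K}$ and a linear map $H$.*

This is the condition imposed on (P) in [7], without the bound on $\dim\hat{\mathcal K}$ required there. Size is treated in Section 6.1.

If $\mathcal C=H\hat{\mathcal K}$, then $\mathcal C^*=\{y:H^Ty\in\hat{\mathcal K}\}$. As $\mathcal C^*$ has interior points, $H^T$ maps into the span of the smallest face of $\hat{\mathcal K}$ containing $H^T\mathcal C^*$. Composing the determinant of that face with $H^T$ shows that

$$\mathcal C^*\text{ is the hyperbolicity cone of a polynomial of degree at most }\operatorname{rank}\hat{\mathcal K}.\tag{2}$$

Conversely, suppose $\mathcal C^*=\{y:B(y)\succeq0\}$ is spectrahedral. The same restriction makes $B(y)$ positive definite for some $y$. The image of the semidefinite cone under $B^T$ is then closed, and so equals $\mathcal C$.

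**Definition 2.** *Let $\mathcal J$ be the set of supports of the extreme rays of $\mathcal C$. The pair $(\mathcal K,V)$ is* elementary *if $V_J$ has codimension $|J|-1$ in $E_J$ for every $J\in\mathcal J$.*

This is the rank condition of the introduction. It always holds when $\mathcal K$ is an orthant.

To describe elementary pairs, let $W\subseteq E_J$ be the kernel of a matrix $(M_i)_{i\in J}$ with $|J|-1$ independent rows. For $\xi\in E_J$, define $\mu(\xi)\in W$ by

$$\langle y,\mu(\xi)\rangle=\pm\det\begin{pmatrix}\langle y_i,\xi_i\rangle\\ M_i\xi_i\end{pmatrix}_{i\in J},\qquad\text{so that}\qquad \mu(\xi)_i=\Delta_i(\xi)\,\xi_i,\tag{3}$$

where the $\Delta_i$ are the cofactors of the first row. The map $\mu$ is linear in each block. Call $W$ *definite* if, for one choice of the sign, all $\Delta_i(\xi)$ are positive whenever all $\xi_i\in\mathcal K_i\setminus\{0\}$.

In that case the vectors $M_i\xi_i$ have a single linear dependency, and its coefficients are positive. Hence every nonzero $x\in\mathcal K_J\cap W$ has support $J$ and is a positive multiple of $\mu(x)$. By multilinearity, the extreme rays of $\mathcal K_J\cap W$ are exactly the $\mu(\xi)$ with all $\xi_i\in\mathcal K_i$ of rank one. After normalization they form a compact manifold, diffeomorphic to the product of the manifolds of primitive idempotents.

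**Proposition 1.** *If $(\mathcal K,V)$ is elementary, then $V_J$ is definite for every $J\in\mathcal J$.*

*Proof.* First let $J$ be inclusion-minimal in $\mathcal J$. Consider the set of $\xi\in\prod_{i\in J}(\mathcal K_i\setminus\{0\})$ with $0\in\operatorname{conv}\{M_i\xi_i:i\in J\}$. It is nonempty and closed. By minimality, the origin is never in the convex hull of fewer of these vectors. At each point of the set, the origin is therefore interior to a simplex in $\mathbb R^{|J|-1}$, so the set is also open. By connectedness it is the whole product, and the cofactors are nonzero with one common sign.

If an extreme ray $x$ had support strictly containing this $J$, then $\mu((x_i)_{i\in J})$ would lie in the face of $\mathcal C$ generated by $x$ without being a multiple of $x$. Hence all members of $\mathcal J$ are minimal. ∎

We need Atkinson's theorem [2, Theorem 7.8.2]. Let $T_{ji}$, for $1\le i,j\le m$, be Hermitian matrices acting on $\mathbb C^{d_i}$. If $\det(v_i^*T_{ji}v_i)>0$ for all nonzero $v_i\in\mathbb C^{d_i}$, then the *operator determinant*

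$$\sum_\sigma\operatorname{sgn}(\sigma)\,T_{\sigma(1)1}\otimes\dots\otimes T_{\sigma(m)m}$$

is positive definite.

Choose linear maps $h_i:\mathcal S^{d_i}\to E_i$ that send $\mathcal S^{d_i}_+\setminus\{0\}$ onto $\mathcal K_i\setminus\{0\}$. One may take the identity for a real semidefinite factor, and $h_i(vv^T)=v\circ v$ with $d_i=\dim E_i$ in general. For $J\in\mathcal J$, replace each entry $\langle a,\xi_i\rangle$ of the determinant (3) for $V_J$ by the matrix $h_i^T(a)$. Let $B_J(y)$ be the resulting operator determinant, with the same sign. It is linear in $y$ and has order $d_J=\prod_{i\in J}d_i$.

**Proposition 2.** *If $(\mathcal K,V)$ is elementary, then*

$$\mathcal C^*=\{y:B_J(y)\succeq0\text{ for all }J\in\mathcal J\},\qquad \mathcal C=\sum_{J\in\mathcal J}B_J^T\big(\mathcal S_+^{d_J}\big).$$

*Proof.* Let $v=\bigotimes_iv_i$ with nonzero complex $v_i$, and put $\xi_i=h_i(\operatorname{Re}v_iv_i^*)$. Then $v^*B_J(y)v=\langle y,\mu(\xi)\rangle$, and $\mu(\xi)\in\mathcal C\setminus\{0\}$ by Proposition 1. For $y\in\operatorname{int}\mathcal C^*$ this number is positive, so $B_J(y)\succ0$ by Atkinson's theorem. Conversely, the vectors $\mu(\xi)$ so obtained generate $\mathcal C$, so the inequalities $B_J(y)\succeq0$ imply $y\in\mathcal C^*$. This proves the first formula. The second follows by duality, since the inequalities are strictly feasible. ∎

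If $V=\ker M$ meets $\operatorname{int}\mathcal K$, then $\mathcal C^*=\{s:s-M^Ty\in\mathcal K\text{ for some }y\}$. Proposition 2 thus eliminates $y$ from a system of matrix inequalities. For an orthant it is Fourier–Motzkin elimination.

Curved examples exist in every codimension. Take any $k$ factors, and let $a_1,\dots,a_k$ be the vertices of a simplex in $\mathbb R^{k-1}$ with the origin in its interior. Then every matrix close to $Mx=\sum_i\operatorname{tr}(x_i)a_i$ has a definite kernel.

## 4. Obstructions from the dual cone

In this section, $\mathcal C$ is any co-hyperbolic cone and $q$ is a hyperbolic polynomial defining $\mathcal C^*$. A *full stratum* is an analytic submanifold $Z\subseteq\mathcal C\setminus\{0\}$, locally invariant under positive scaling, such that $\mathcal C^*\cap z^\perp$ spans the normal space $(T_zZ)^\perp$ at every $z\in Z$. Since $\mathcal C^*\cap z^\perp\subseteq\partial\mathcal C^*$,

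$$q\text{ vanishes on every normal space of a full stratum.}\tag{4}$$

For a normal vector $y$ at $z$, let $\mathrm{II}_y$ be the second fundamental form. Thus $\mathrm{II}_y(v,v)=\langle y,z''(0)\rangle$ for curves in $Z$ with $z(0)=z$ and $z'(0)=v$. The first obstruction is an analogue of the Dupin condition for taut submanifolds [5].

**Proposition 3.** *Let $Z$ be a full stratum, let $z\in Z$ span an exposed ray of $\mathcal C$, and let $y$ be normal to $Z$ at $z$. If $z(t)=z+tz_1+t^2z_2+t^3z_3+\cdots$ is an analytic curve in $Z$ with $z_1\in\ker\mathrm{II}_y$, then $\langle y,z_3\rangle=0$.*

*Proof.* Extend $y$ to an analytic normal field $y(t)$ along the curve. For tangent vectors $w$ we have $\langle y'(0),w\rangle=-\mathrm{II}_y(z_1,w)=0$, so $y'(0)$ is normal. After subtracting $t$ times a normal field, we may assume $y(t)=y+t^2y_2+t^3y_3+\cdots$. The identities $\langle y(t),z'(t)\rangle=0$ and $\langle y(t),z(t)\rangle=0$ give

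$$3\langle y,z_3\rangle+\langle y_2,z_1\rangle=0,\qquad \langle y,z_3\rangle+\langle y_2,z_1\rangle+\langle y_3,z\rangle=0.$$

Thus $\langle y_3,z\rangle=2\langle y,z_3\rangle$. Suppose this is nonzero. Changing the sign of $y(t)$ if needed, assume it is negative.

Let $\nu\in\mathcal C^*$ expose the ray of $z$, and extend it to an analytic normal field $\nu(t)$. For large $R$, the functional $R\nu-y_3$ is positive on $\mathcal C\setminus\{0\}$, and so lies in $\operatorname{int}\mathcal C^*$. By (4) and analytic continuation, $q$ vanishes at

$$\varepsilon^{-3}y(\mathrm i\varepsilon)+\mathrm iR\,\nu(\mathrm i\varepsilon).$$

The imaginary part of this vector is $R\nu-y_3+O(\varepsilon^2)$, which contradicts (H1). ∎

The second obstruction says that a full stratum cannot be continued algebraically out of $\pm\mathcal C$.

**Proposition 4.** *Let $X$ be an irreducible complex algebraic cone defined over $\mathbb R$. Suppose a full stratum $Z$ is open in the set of smooth real points of $X$, and that $\ker\mathrm{II}_y=\mathbb Rz$ for some $z\in Z$ and some normal $y$. Then every smooth real point of $X$ lies in $\mathcal C\cup-\mathcal C$.*

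*Proof.* The conormal bundle of the smooth part of $X$ is irreducible, and its real points over $Z$ are Zariski dense in it. Hence $q$ vanishes on the whole bundle. Also, the pairs $(x,y)$ with $\ker\mathrm{II}_y=\mathbb Rx$ are dense among its real points. If the claim fails, there is therefore such a pair with $x\notin\mathcal C\cup-\mathcal C$.

Choose $f\in\operatorname{int}\mathcal C^*$ with $\langle f,x\rangle=0$, and a real $h$ with $\langle h,x\rangle=1$. On $X\cap\{\langle h,\cdot\rangle=1\}$, the functional $y$ has a nondegenerate critical point at $x$ with value zero. For small complex $s$, the functional $y+sf$ has a nearby critical point with a holomorphic critical value $\lambda(s)$, and $\lambda'(0)=\langle f,x\rangle=0$. The vector $y+\mathrm i\varepsilon f-\lambda(\mathrm i\varepsilon)h$ is conormal to $X$, and hence a zero of $q$. Its imaginary part is $\varepsilon f+O(\varepsilon^2)$, which contradicts (H1). ∎

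## 5. Extreme rays of stable intersections

Put $G=\prod_iGL(E_i)$. Call $V$ *stable* if it meets $\operatorname{int}\mathcal K$ and $\mathcal K\cap gV$ is co-hyperbolic for all $g\in G$ near the identity.

Call $V$ *transversal at* a point $z\in\mathcal C$ with support $J$ if the map $x\mapsto(x_i^0)_{i\in J}$ sends $V_J$ onto $\bigoplus_{i\in J}E_i^0$. Here the Peirce spaces are those of the $z_i$. This is nondegeneracy in the sense of [1], restricted to the support. Throughout this section we assume:

**(A)** *$V$ is stable and transversal at every nonzero point of $\mathcal C$. Every curved factor has $\dim\pi_iV\ge3$, and every second-order factor has $\pi_iV=E_i$.*

Fix an extreme ray $z$ with support $J$, and let $I\subseteq J$ index its nonzero singular blocks. We may assume that all $z_i$ are idempotent. Extremality means that $V\cap\prod_iE_i^1=\mathbb Rz$.

Let $\rho$ be the orthogonal projection onto $V$. Since $V$ meets $\operatorname{int}\mathcal K$, the dual of $\mathcal C$ within $V$ is the pointed cone $\mathcal D=\rho(\mathcal K)$. Its face $\mathcal N=\mathcal D\cap z^\perp$ is

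$$\mathcal N=\mathcal N_0\oplus\bigoplus_{i\in I}\rho(\mathcal K_i\cap E_i^0),\qquad \mathcal N_0=\sum_{i\notin J}\rho(\mathcal K_i).\tag{5}$$

Here $\mathcal N_0$ spans $V\cap V_J^\perp$. By transversality, the sum is direct and $\rho$ is injective on each $E_i^0$ with $i\in I$. The same holds at nearby points with the same block ranks. These points therefore form a full stratum $Z$, with tangent space $T=\{v\in V_J:v_i^0=0\text{ for }i\in I\}$ at $z$.

For $l\in I$, release block $l$ alone by setting

$$V^l=\{x\in V:x_i\in E_i^1\text{ for all }i\ne l\},\qquad \mathcal F^l=\mathcal C\cap V^l,\qquad U_l=\pi_lV^l.$$

Then $\mathcal F^l$ is an exposed face of $\mathcal C$. By extremality, $\pi_l$ is injective on $V^l$ and $U_l\cap E_l^1=\mathbb Rz_l$.

**Proposition 5.** *The following hold for every $l\in I$.*

1. *For every primitive idempotent $u\in E_l^0$, the space $U_l$ meets the relative interior of $\operatorname{face}(z_l+u)$. In particular, $U_l$ projects onto $E_l^0$.*
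2. *$V_J=\sum_{i\in I}V^i$.*
3. *$\pi_lV\subseteq U_l+E_l^1$.*

*Proof.* *Statement 1.* In (5), replace the summand $l$ by $\rho(\mathcal K_l\cap E_l^0\cap u^\perp)$. This gives a proper face of $\mathcal N$, which by (H3) is exposed in $\mathcal D$ by some $x\in\mathcal C$. Then $x\in V^l$, $x_l\in\operatorname{face}(z_l+u)$ and $\langle x_l,u\rangle>0$. Hence $x_l+z_l$ is the required point. Its component in $E_l^0$ is a positive multiple of $u$, and such $u$ span $E_l^0$.

*Statement 2.* Put $Q_i(v)=\frac12\|v_i^{1/2}\|^2$ on $T$, and let $e_i^0$ be the unit of $E_i^0$. For $\gamma\in\mathbb R^I$, the vector $y=\sum_i\gamma_i\rho(e_i^0)$ is normal to $Z$ at $z$, and $\mathrm{II}_y=2\sum_i\gamma_iQ_i$ by (1). We claim that

$$v\in\ker\sum_i\gamma_iQ_i\quad\Longrightarrow\quad\gamma_jQ_j(v)=0\ \text{ for all }j\in I.\tag{6}$$

Fix $j$ and a small $\tau\ne0$. Let $g\in G$ act only on block $j$, by $g_jw=w+\tau\ell(w)z_j$, where $\ell(w)=\langle v_j^{1/2},w\rangle$. With $s=1+\tau\ell(\delta)$, homogeneity and (1) give

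$$\Phi_j(g_j(z_j+\delta))=s\,\Phi_j(z_j+\delta/s)=\Phi_j(z_j+\delta)+\tau\ell(\delta)P(\delta^{1/2})z_j+O(\|\delta\|^4).\tag{7}$$

The cone $\{x\in V:gx\in\mathcal K\}$ is co-hyperbolic by stability. It has $z$ as an exposed ray, because $g$ fixes $z$ and preserves $E_j^1$. Its full stratum $\tilde Z$ through $z$ is defined in $V_J$ by $\Phi_i(g_ix_i)=0$ for $i\in I$. By (7), these equations agree with those of $Z$ to second order. So $Z$ and $\tilde Z$ have the same tangent space and the same second fundamental forms at $z$.

Take an analytic curve $z(t)$ in $Z$ with velocity $v$ at $z$. The implicit function theorem gives an analytic curve $\tilde z(t)=z(t)+t^3w+O(t^4)$ in $\tilde Z$. The coefficient of $t^3$ in the identity $\sum_i\gamma_i\operatorname{tr}\Phi_i(g_i\tilde z_i(t))=0$ is

$$\langle y,w\rangle+2\tau\gamma_jQ_j(v)^2.$$

Proposition 3, applied to both curves, gives $\langle y,w\rangle=0$. This proves (6).

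By extremality, $Q=\sum_iQ_i$ is positive definite on $T/\mathbb Rz$. Represent each $Q_i$ by a self-adjoint operator $P_i$ relative to $Q$. An eigenvector of $P_i$ with eigenvalue $\lambda\notin\{0,1\}$ would lie in the kernel of $Q_i-\lambda Q$. All coefficients of this combination are nonzero, so (6) would force $Q$ to vanish on the eigenvector.

Hence the $P_i$ are orthogonal projections. They sum to the identity, so their ranges are mutually orthogonal. On the range of $P_i$, all $Q_j$ with $j\ne i$ vanish, so this range lies in $V^i/\mathbb Rz$. Thus $T\subseteq\sum_iV^i$. By statement 1, $\sum_iV^i$ also maps onto $V_J/T\cong\bigoplus_{i\in I}E_i^0$.

*Statement 3.* Let $f\in E_l$ be orthogonal to $U_l+E_l^1$. By statement 2, $f$ is orthogonal to $V_J$, so $\rho f\in\operatorname{span}\mathcal N_0$. Put $y=\rho(e_l^0)\in\mathcal N$. Every $x\in\mathcal C\cap y^\perp$ has $x_l\in E_l^1$, so $\pm\rho f\in(\mathcal C\cap y^\perp)^*=T_y\mathcal D$. By (H3), $\pm\rho f\in T_y\mathcal N$, and (5) then gives $\pm\rho f\in\mathcal N_0$. As $\mathcal N_0$ is pointed, $\rho f=0$. That is, $f$ is orthogonal to $\pi_lV$. ∎

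This proof uses only stability, together with extremality and transversality at $z$. It therefore remains valid when $V$ is replaced by $gV$, where $g$ is near the identity, acts only on block $l$, and fixes $z_l$. This replaces $U_l$ by $g_lU_l$ and $\pi_lV$ by $g_l\pi_lV$.

**Proposition 6.** *For $l\in I$, the block $z_l$ has rank one, $U_l=E_l$, and $\pi_l$ maps $\mathcal F^l$ bijectively onto $\mathcal K_l$.*

*Proof.* Write $U=U_l$ and $r=\operatorname{rank}z_l$. Fix a primitive idempotent $u\in E_l^0$, and let $E'$ be the span of $\operatorname{face}(z_l+u)$. Codimensions are taken in $E_l$.

*Dimensions.* The first two claims are unaffected by the replacement just described. For them we may therefore assume that $U$ and $\pi_lV$ are in general position, modulo $\mathbb Rz_l$, relative to $E'$ and $E_l^1$. Proposition 5(1) gives $\dim(U\cap E')\ge2$, and so

$$U+E'=E_l,\qquad\dim U\ge\operatorname{codim}E'+2.\tag{8}$$

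The image of $\pi_lV$ in $E_l/E_l^1$ has dimension $\min(\dim\pi_lV-1,\operatorname{codim}E_l^1)\ge2$. By Proposition 5(3), $\dim U\ge3$.

If $n_l=r+1$, then $\dim E_l^0=1$. Otherwise $\operatorname{codim}E'\ge\dim E_l^0$, since $E'=E_l^1\oplus(E'\cap E_l^{1/2})\oplus\mathbb Ru$ does not contain $E_l^{1/2}$. In both cases $\dim U\ge\dim E_l^0+2$, which is the hypothesis of Bertini's theorem.

*Nearby subspaces.* Any subspace $\tilde U$ near $U$ equals $g_lU$ for some $g$ near the identity that acts only on block $l$. The face $\mathcal K\cap gV^l$ of $\mathcal K\cap gV$ is co-hyperbolic. The map $\pi_l$ identifies it with a cone $\mathcal F\subseteq\mathcal K_l\cap\tilde U$, which coincides with $\mathcal K_l\cap\tilde U$ in a fixed neighborhood of $z_l$.

Now $U$ projects onto $E_l^0$, and $U\cap E_l^1=\mathbb Rz_l$. Hence the points of rank $r$ in $\tilde U$ near $z_l$ form a nonempty full stratum of $\mathcal F$. By (1) and continuity, it satisfies the kernel condition of Proposition 4. For generic $\tilde U$, that proposition and Bertini's theorem show that

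$$\text{every element of rank }r\text{ in }\tilde U\text{ lies in }\mathcal K_l\cup-\mathcal K_l.\tag{9}$$

*The rank is one.* Suppose $r\ge2$. Take $x\in U$ in the relative interior of $\operatorname{face}(z_l+u)$. Take $w\in E'$ near $z_l$ such that $\det_{E'}(w-\lambda x)$ has $r+1$ distinct roots $\lambda$. Some subspace near $U$ contains both $x$ and $w$. By (8), $\tilde U\cap E'$ varies continuously with $\tilde U$, so a nearby generic $\tilde U$ also contains a pair with these properties. For the second smallest root $\lambda$, the element $w-\lambda x$ has rank $r$ and is indefinite. This contradicts (9).

*The space is full.* Now $E_l^1=\mathbb Rz_l$, so $U=\pi_lV$ by Proposition 5(3). If $n_l=2$, then $U=E_l$ by (A). Suppose $n_l\ge3$ and $U\neq E_l$.

Take a primitive idempotent $u'\in E_l^0$ orthogonal to $u$. Let $\mathcal K''=\operatorname{face}(z_l+u+u')$, with span $E''$ and cubic determinant $\det$. By (8) and Proposition 5(1), $U\cap E''$ is a proper subspace of $E''$ of dimension at least three, and it meets the relative interior of $\mathcal K''$. Every subspace $U''$ of $E''$ near it has the form $\tilde U\cap E''$. Choose $U''$ so that $\det$ has an irreducible complex zero set on it, and so that $U''$ is orthogonal to some invertible $s\in E''$.

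The face $\mathcal F''=\mathcal F\cap E''$ is co-hyperbolic. Let $q$ define its dual in $E''$. Near $z_l$, the boundary of $\mathcal F''$ in $U''$ contains a piece of hypersurface on which $\det=0$. At its points $x$, the gradient $\nabla\det(x)$ lies in $\mathcal K''\cap x^\perp$, and hence on the boundary of the dual of $\mathcal F''$. By irreducibility,

$$q(\nabla\det(x))=0\quad\text{for all }x\in U''\text{ with }\det(x)=0.\tag{10}$$

Write the spectral decomposition of $s$ as $s_1u_1+s_2u_2+s_3u_3$. After reordering and a change of sign, $s_1,s_2>0$. Then $U''$ meets $\operatorname{face}(u_1+u_2)=\mathcal K''\cap u_3^\perp$ only in the origin. So $u_3$ is interior to the dual of $\mathcal F''$, and $q(u_3)\ne0$.

On the other hand, the span of $\operatorname{face}(u_1+u_2)$ has the same dimension as $E'$. By (8), it contains a nonzero $x\in U''$. This $x$ is indefinite of rank two, so $\nabla\det(x)$ is a nonzero multiple of $u_3$. This contradicts (10).

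*The face is full.* Return to the original $V$, for which now $r=1$ and $U=E_l$. Apply Proposition 4 to $\pi_l\mathcal F^l$ and the cone of elements of rank at most one. It shows that $\pi_l\mathcal F^l$ contains every extreme ray of $\mathcal K_l$. ∎

Thus each block of an extreme ray is zero, of rank one, or interior. It remains to compare different extreme rays.

**Proposition 7.** *We have $\dim V_J=1+\sum_{l\in I}(\dim E_l-1)$. All extreme rays of $\mathcal C_J$ have the same block ranks as $z$, and after normalization they form a compact set.*

*Proof.* The map $V_J\to\bigoplus_{l\in I}E_l/\mathbb Rz_l$ is onto by Proposition 6, and its kernel is $\mathbb Rz$. This gives the dimension and settles the case $I=\emptyset$. Otherwise, projection onto $E_I$ maps $V_J$ bijectively onto a subspace $W$ of codimension $|I|-1$.

Let $z'$ be an extreme ray of $\mathcal F^l\cong\mathcal K_l$. The face obtained by releasing block $l$ of $z'$ is contained in $\mathcal F^l$. By Proposition 6, it too maps bijectively onto $\mathcal K_l$, so the two faces are equal. Hence $\operatorname{face}(z'_i)=\operatorname{face}(z_i)$ for all $i\ne l$.

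We may therefore change one block at a time. For any elements $\xi_l\in\mathcal K_l$ of rank one, $l\in I$, this produces an extreme ray with the block ranks of $z$ whose blocks in $I$ are positive multiples of the $\xi_l$. By extremality, the corresponding linear dependency is unique up to scaling. So the cofactors (3) of $W$ are nonzero and of one sign at $\xi$. By connectedness and multilinearity, $W$ is definite.

All extreme rays of $\mathcal K_I\cap W$ have now been lifted to $\mathcal C_J$. Hence $\mathcal C_J\cong\mathcal K_I\cap W$, and the claims follow from the description of definite subspaces in Section 3. ∎

Call a factor *redundant* if its constraint is implied on $V$ by the others. Deleting it, and replacing $V$ by its projection, preserves $\mathcal C$ up to linear isomorphism.

**Proposition 8.** *Under assumption (A), successive deletion of redundant factors gives an elementary pair.*

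*Proof.* Fix a curved factor $l$ and a compact base of $\mathcal C$. Let $R_0$, $R_1$ and $R_\infty$ be the sets of extreme points of the base whose block $l$ is zero, of rank one, and interior, respectively. These sets are compact by Proposition 7. We first show that $R_1$ or $R_\infty$ is empty.

Otherwise, let $\mathcal F$ be a face of least dimension containing some $z\in R_1$ and some $z'\in R_\infty$. It is the face generated by $z+z'$. It therefore contains the face $\mathcal F^l$ of $z$, and $\dim\mathcal F\ge3$. Cut the base of $\mathcal F$ with a plane through $z$ and $z'$ inside its affine hull. The boundary of this section consists of two arcs from $z$ to $z'$, both in the relative boundary of $\mathcal F$.

The convex set $\{x\in\mathcal F:x_l=0\}$ misses the chord $[z,z']$, so it misses one of the arcs. By minimality of $\mathcal F$, each point of that arc lies in exactly one of the compact sets $\operatorname{conv}(R_0\cup R_1)$ and $\operatorname{conv}(R_0\cup R_\infty)$. Both occur, which contradicts connectedness.

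If $R_1$ is empty, then $x_l$ is zero or interior throughout $\mathcal C$, and we claim that factor $l$ is redundant. If it were not, an open set of points of $V$ would violate constraint $l$ alone. Every segment from there to the relative interior of $\mathcal C$ would pass through $\{x\in V:x_l=0\}$. This is impossible, as that subspace has codimension at least three in $V$. Delete all such factors in turn.

Now take an extreme ray with support $J$, and let $J'$ be what remains of $J$. Every factor in $J'\setminus I$ is a half-line. The deletions change neither $\mathcal N$ nor the summands of (5) indexed by $I$. Since the sum is direct, the remaining factors outside $J'$ still generate $\mathcal N_0$. So the new space $V_{J'}$ is the isomorphic image of $V_J$. By Proposition 7, its codimension in $E_{J'}$ is

$$|J'\setminus I|+\sum_{l\in I}\dim E_l-1-\sum_{l\in I}(\dim E_l-1)=|J'|-1.\qquad∎$$

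## 6. All intersections in generic position

The *presolve* consists of the following steps, in this order. Each preserves $\mathcal C$ up to linear isomorphism.

1. Delete the factors that vanish on all of $\mathcal C$, and intersect $V$ with the span of the others.
2. If $\mathcal K_i$ is a second-order cone or $\dim\pi_iV\le2$, replace $\mathcal K_i$ by $\mathcal K_i\cap\pi_iV$ and restrict block $i$ to the span of this cone. The new cone is isomorphic to a second-order cone or to a product of at most two half-lines. For second-order cones, this is [7, Theorem 1].
3. Delete redundant factors, one at a time.

**Theorem 1.** *Let $\mathcal K$ be a symmetric cone and $V$ any subspace. For all $g\in G$ outside the zero set of a nonzero polynomial, the following are equivalent for $\mathcal C=\mathcal K\cap gV$:*

1. *$\mathcal C$ is representable;*
2. *$\mathcal C^*$ is spectrahedral;*
3. *$\mathcal C^*$ is a hyperbolicity cone;*
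4. *the presolve can turn $(\mathcal K,gV)$ into an elementary pair.*

*The implications $4\Rightarrow2\Rightarrow1\Rightarrow3$ hold for every $g$.*

*Proof.* The last assertion was shown in Section 3. Let $S$ be the set of $g$ for which statement 3 holds and statement 4 fails. It suffices to show that $S$ is semialgebraic with empty interior.

*Semialgebraicity.* By quantifier elimination [4], $\partial\mathcal C^*$ lies in a hypersurface whose degree is bounded independently of $g$. If $q$ is a hyperbolic polynomial defining $\mathcal C^*$, then so is the product of its distinct irreducible factors that vanish on an open piece of $\partial\mathcal C^*$. This product obeys the same degree bound. Statement 3 is therefore a first-order condition on $g$, as is statement 4.

*Transversality.* For each $J$, the map $(g,x)\mapsto gx$ from $G\times\{x\in V_J:x\text{ has support }J\}$ to $E_J$ is a submersion. Apply parametric transversality to the finitely many manifolds of given block ranks. It follows that, for almost every $g$, the space $gV$ is transversal at every nonzero point of $\mathcal K\cap gV$.

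*Empty interior.* Suppose $S$ contains a nonempty open set. Shrink it so that the same factors vanish on $\mathcal C$ throughout, and choose a transversal $gV$ from it. Transversality at a relative interior point of $\mathcal C$ gives a direction along which all nonzero blocks become interior. So the subspace meets the interior of the cone after step 1.

Let $(\mathcal K',V')$ be the result of steps 1 and 2. It satisfies the dimension requirements in (A). Any linear change $g'$ of its curved factors near the identity extends to a change of the original factors near the identity. Steps 1 and 2 turn the correspondingly changed pair into $(\mathcal K',g'V')$. Positive scalings of half-lines have no effect, so $V'$ is stable.

Choose $g'$ near the identity so that $g'V'$ is also transversal at all nonzero points of its intersection with $\mathcal K'$. Then (A) holds, and Proposition 8 gives statement 4 at a point of $S$. This is a contradiction. ∎

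### 6.1. Size and special cases

**Theorem 2.** *If $(\mathcal K,V)$ is elementary and $\mathcal C=H\hat{\mathcal K}$ with $\hat{\mathcal K}$ symmetric, then*

$$\operatorname{rank}\hat{\mathcal K}\ \ge\ \sum_{J\in\mathcal J}\ \prod_{i\in J}n_i.$$

*Proposition 2 attains this bound when all factors are real semidefinite cones.*

*Proof.* Take $q$ as in (2) and $f\in\operatorname{int}\mathcal C^*$. Let $Z_J$ be the compact manifold of extreme rays with support $J$, normalized by $\langle f,x\rangle=1$. At $z\in Z_J$, the map $V_J\to\bigoplus_{i\in J}E_i/\mathbb Rz_i$ is onto by a dimension count. So the normal space of the cone over $Z_J$ is spanned by $V^\perp+(\mathcal K\cap z^\perp)$, and this cone is a full stratum.

A generic linear functional $y$ is a Morse function on the disjoint union of the $Z_J$, with distinct critical values. By the Morse inequalities, it has at least $\prod_{i\in J}n_i$ critical points on $Z_J$. For each critical value $\lambda$, the vector $y-\lambda f$ is normal to the stratum, so $q(y-\lambda f)=0$ by (4). Counting roots gives the bound. For real semidefinite factors, $d_i=n_i$ in Proposition 2. ∎

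For the simplex example of Section 3 with $k$ second-order cones, every representation thus has rank at least $2^k$. The next corollary treats solvers that accept only second-order cones.

**Corollary 1.** *For $g$ generic as in Theorem 1, the cone $\mathcal K\cap gV$ is a linear image of a product of second-order cones and half-lines if and only if the presolve can produce an elementary pair with $\prod_{i\in J}n_i\le2$ for all $J\in\mathcal J$.*

*Proof.* Under the stated condition, (3) shows that each $\mathcal C_J$ is a ray or a linear image of one second-order cone. Their sum is $\mathcal C$.

Conversely, Theorem 1 gives an elementary pair, and the polynomial in (2) is a product of factors of degree at most two. The normal bundle of the cone over $Z_J$ is a connected analytic manifold, so a single factor vanishes on all of it. The root count in Theorem 2 applies to that factor. ∎

For subspaces without prescribed block structure, the criterion reduces to counting blocks.

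**Corollary 2.** *For almost every subspace $V$ of a given dimension at least three, $\mathcal K\cap V$ is representable if and only if redundant factors can be deleted so that one of the following holds:*

1. *a single second-order cone remains;*
2. *every nonzero point of the intersection has more nonzero blocks than the codimension of the remaining subspace.*

*Proof.* Case 1 is representable by [7]. An extreme ray with support $J$ always satisfies $|J|\le\operatorname{rank}M_J+1$, so case 2 is elementary.

For the converse, Fubini's theorem shows that Theorem 1 applies with $g$ equal to the identity for almost every $V$. We may assume that $\mathcal C\neq\{0\}$. By genericity, $V$ then meets $\operatorname{int}\mathcal K$, and $V$ and its coordinate projections are in general position relative to the spaces $E_J$.

Suppose a factor of the final elementary pair was changed in step 2. Then it is a second-order cone, and $\pi_i$ is injective on $V$. By Proposition 1, $\pi_i\mathcal C=\mathcal K_i\cap\pi_iV$. All other factors are therefore redundant, which is case 1.

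Otherwise, the final pair arises by deletions alone. General position makes the codimension of each nonzero $V_J$ in $E_J$ equal to that of the remaining subspace. Each $J\in\mathcal J$ has one more element than this codimension, which is case 2. ∎

## 7. Final comments

In generic position, the construction of [7] for one second-order cone and the operator determinants of Proposition 2 account for every representable intersection. Allowing larger symmetric cones adds no further cases, and neither does asking only for a hyperbolic dual. This makes precise the limitation of subspace reduction anticipated in [7]. For an instance confined to a proper face of $\mathcal K$, Theorem 1 can be applied with that face in place of $\mathcal K$, and with genericity taken inside the face.

The exceptional set in Theorem 1 cannot be removed. For second-order cones $\mathcal Q^3$, the intersection

$$\{(x,y)\in\mathcal Q^3\times\mathcal Q^3:x_1=y_1,\ x_2=y_2\}$$

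is the sum of its two sections $x_3=\pm y_3$, and so is representable. No presolve step changes it, and it is not elementary. By Theorem 1, almost every small linear perturbation of the factors destroys its representability. We have not classified such exceptional intersections, and this part of the problem of [19] remains open.
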